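\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\En}{\mathcal{E}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\wE}{\mathbf{E}}
\newcommand{\wP}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{Effective resistance in metric spaces:\\ optimal rates without connectivity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective resistance (ER) between two regions of a point cloud is known to converge in probability to an ER on the underlying metric space, and the voltage converges with it. This was proved without a rate, for compact spaces that are uniformly well connected to the two regions.

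We remove these assumptions and determine the rate. For every distribution, every symmetric measurable kernel with values in $[0,1]$ and every pair of disjoint regions, the resistance $R_n$ of $n$ sampled points and its limit $R$ satisfy
\[
|R_n^{-1/2}-R^{-1/2}|\le 8\sqrt{t/n}\qquad\text{with probability at least }1-6e^{-t}.
\]
The voltage converges almost surely at every point. Its error is $O(\sqrt{H\log n/n})$, where $H$ is the mean time that a random walk needs to reach the regions from that point. We also prove central limit theorems for both quantities, and lower bounds for arbitrary estimators. The lower bounds match our rates up to constants, for the resistance at all small failure probabilities and for the voltage at failure probabilities below $1/n$.
\end{abstract}

\section{Introduction}

Graphs are a standard device for exploring the shape of a point cloud. The data points $x_1,\dots,x_n$ become vertices, and a kernel $k$ gives large weights to pairs of similar points. If the weights are read as electrical conductances, the effective resistance (ER) measures how well two parts of the cloud are linked, with every path between them contributing.

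Between single vertices this measurement degenerates. Von Luxburg et al.~\cite{vLRH} showed that in large neighborhood graphs it reflects little more than the two vertex degrees. Bhattacharjee, Cloninger, Freund and Oslandsbotn~\cite{BCFO} proposed to use a source region $M_s$ and a sink region $M_g$ instead. Their main result \cite[Theorem 4.4]{BCFO} concerns independent samples from a distribution $\mu$ on a compact metric space $M$. It states that the region-based ER, and the voltage at any given point, converge in probability to their counterparts on $M$. The hypothesis is a uniform form of connectivity:
\begin{equation}\label{eq:old}
\int_{M_s\cup M_g}\hat k^{(m)}(x,y)\,d\mu(y)\ge\alpha\qquad\text{for all }x\in M,
\end{equation}
for some $m\ge1$ and $\alpha>0$. Here $\hat k^{(m)}$ is the $m$-fold iterate of the normalized kernel $\hat k(x,y)=k(x,y)/\int k(x,z)\,d\mu(z)$.

Condition \eqref{eq:old} already fails for Gaussian data with bounded regions and a kernel of bounded range. When it holds, the theorem gives no sample size, and its proof uses a contraction whose factor is exponentially close to $1$ in $m$. This leaves the following question.

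\begin{problem}[Sample size]\label{prob}
How many points are needed to approximate the ER and the voltage between two regions, and which properties of the space does that number depend on?
\end{problem}

We show that one number suffices in each case. For the resistance it is the limiting resistance itself. For the voltage at $x$ it is the mean hitting time of the regions from $x$. No information about dimension, smoothness, minimal degree or spectral gap is needed.

Our contributions are the following.
\begin{itemize}
\item We prove finite-sample bounds with absolute constants, and almost sure convergence, for the ER and the voltage. Neither compactness nor connectivity is assumed (Theorem~\ref{thm:main}).
\item We show that the energy of the voltage error is $O(1/n)$, with an exponential tail bound that is the same for all models (Theorem~\ref{thm:energy}).
\item We prove a central limit theorem for $1/R_n$, with Wasserstein error at most $70/\sqrt n$, and one for the voltage at $\mu$-almost every point (Theorem~\ref{thm:clt}).
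\item We prove lower bounds for arbitrary estimators (Proposition~\ref{prop:lower}), and we extend the resistance bound to balls chosen after seeing the data (Corollary~\ref{cor:balls}).
\end{itemize}

Section~\ref{sec:setting} defines voltages and resistances for an arbitrary measure. Section~\ref{sec:conv} states the convergence results, and Section~\ref{sec:opt} shows in what sense they are optimal. Section~\ref{sec:comp} draws two consequences for computation. The longer proofs are in the appendices.

\subsection{Related work}

ER between sets of vertices was studied by Song et al.~\cite{SHL}. The closest work to ours is \cite{BCFO}, together with its predecessor \cite{BCFO2}, which treats graphs in which every vertex is wired to a ground. Vizuete et al.~\cite{VGF} estimate the average point-to-point resistance for piecewise Lipschitz kernels that are bounded away from zero.

Rates for voltages are known under smoothness assumptions. Calder et al.~\cite{CST} compare harmonic functions on random geometric graphs with solutions of a PDE, for smooth Euclidean domains and smooth positive densities. Our voltage proof shares their plan of combining pointwise concentration of the Laplacian with a stopped random walk, but it uses barriers that exist for every kernel. Li et al.~\cite{LGLS} prove central limit theorems for Laplacian eigenvalues on smooth manifolds under an eigengap condition. Like us, they separate a U-statistic from a remainder.

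Vertex sampling for dense quadratic optimization problems has a large literature \cite{AVKK,BCLSV,HY,He}, whose guarantees are additive. Since the minimal energy is continuous in the cut norm, the bare convergence of $1/R_n$ can also be extracted from that theory, and we do not regard it as the new part of our result. The new parts are the relative error bound, the $O(1/n)$ remainder, the pointwise voltage bound and the limit laws.

Two of our tools are familiar. One is the derivation of a Hardy inequality from a positive supersolution; see Keller et al.~\cite{KPP}. The other is an empirical Bernstein inequality \cite{MP}, which we write in the offset form used in least squares regression \cite{LRS}.

\section{Resistor graphs over metric spaces}\label{sec:setting}

Let $M$ be a metric space with a Borel probability measure $\mu$. A \emph{kernel} is a symmetric, jointly measurable function $k:M\times M\to[0,1]$. The source $M_s$ and the sink $M_g$ are disjoint measurable sets. These are our only standing assumptions, and the metric is used only in Corollary~\ref{cor:balls}.

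\subsection{Voltage and effective resistance}

We treat the sample and the limit together. For a probability measure $\nu$ on $M$ and bounded measurable functions $f,g$, put
\begin{align*}
\Delta_\nu f(x)&=\int k(x,y)\,(f(y)-f(x))\,d\nu(y),\qquad
\Gamma_\nu f(x)=\int k(x,y)\,(f(y)-f(x))^2\,d\nu(y),\\
\En_\nu(f,g)&=\frac12\iint k(x,y)\,(f(x)-f(y))(g(x)-g(y))\,d\nu(x)\,d\nu(y).
\end{align*}
The energy of $f$ is $\En_\nu(f)=\En_\nu(f,f)$. Symmetry of $k$ and expansion of a square give
\begin{equation}\label{eq:green}
\En_\nu(f,g)=-\int g\,\Delta_\nu f\,d\nu,\qquad \Delta_\nu(f^2)=2f\Delta_\nu f+\Gamma_\nu f .
\end{equation}

The \emph{$\nu$-walk} $Z_0,Z_1,\dots$ moves as follows. At step $s$ it draws an independent proposal $Y_s\sim\nu$. It jumps to $Y_s$ with probability $k(Z_{s-1},Y_s)$ and otherwise stays where it is. Its transition operator is $f\mapsto f+\Delta_\nu f$.

\begin{definition}[Voltage and effective resistance]
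The voltage $v_\nu(x)$ is the probability that the $\nu$-walk started at $x$ visits $M_s$ and has not visited $M_g$ earlier. The total current is
\[
J_\nu=\int_{M_s}\int_M k(x,y)\,(v_\nu(x)-v_\nu(y))\,d\nu(y)\,d\nu(x),
\]
and the effective resistance is $R_\nu=1/J_\nu\in(0,\infty]$.
\end{definition}

\begin{proposition}\label{prop:dirichlet}
We have $\Delta_\nu v_\nu=0$ at every point outside $M_s\cup M_g$. If $f$ is bounded and measurable with $f=1$ on $M_s$ and $f=0$ on $M_g$, then
\begin{equation}\label{eq:pyth}
\En_\nu(f)=J_\nu+\En_\nu(f-v_\nu).
\end{equation}
In particular, $v_\nu$ minimizes the energy among such functions, and the minimum is $J_\nu$.
\end{proposition}

\begin{proof}
Conditioning on the first step gives the first claim. By \eqref{eq:green}, it follows that $\En_\nu(v_\nu)=-\int_{M_s}\Delta_\nu v_\nu\,d\nu=J_\nu$ and $\En_\nu(v_\nu,f-v_\nu)=0$.
\end{proof}

Let $x_1,x_2,\dots$ be independent with law $\mu$, and let $\mu_n=\frac1n\sum_{i\le n}\delta_{x_i}$. For $\nu=\mu$ we drop the subscript, and for $\nu=\mu_n$ we use the subscript $n$. The symbols $\bP,\bE$ refer to the sample. We write $\wP_x,\wE_x$ for the $\mu$-walk from $x$, and $\wP^n_x,\wE^n_x$ for the $\mu_n$-walk from $x$ given the sample.

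Thus $R_n$ is the region-based ER of \cite{BCFO}, computed on the graph with weights $k(x_i,x_j)/n^2$. The equation $\Delta_nv_n(x)=0$ is the rule by which that paper extends the voltage beyond the sample. Under \eqref{eq:old}, $v$ and $R$ are its limit objects $v^*$ and $R^\mu$. On parts of the space that are cut off from both regions, the energy does not determine the voltage, and our definition selects the value $0$.

\subsection{Hitting times}

\begin{definition}[Mean hitting time]
Let $N$ be the set of points from which the $\mu$-walk almost surely never visits $M_s\cup M_g$. Put
\[
D=M\setminus(M_s\cup M_g\cup N),\qquad \tau=\inf\{s\ge0:Z_s\notin D\},\qquad H(x)=\wE_x\tau .
\]
\end{definition}

The next proposition takes the place of a connectivity assumption.

\begin{proposition}\label{prop:hit}
We have $\wP_x(\tau<\infty)=1$ for every $x\in M$, and $H(x)<\infty$ for $\mu$-almost every $x$.
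\end{proposition}

The proof is in Appendix~\ref{app:hit}.

\begin{remark}\label{rem:old}
Suppose that \eqref{eq:old} holds and that $\int k(x,y)\,d\mu(y)\ge1/K$ for all $x$, as in the proof in \cite{BCFO}. Then $N$ is empty and $H\le Km/\alpha$ everywhere. Indeed, an accepted proposal takes at most $K$ steps on average, and each run of $m$ accepted proposals reaches a region with probability at least $\alpha$.
\end{remark}

\section{Convergence of the voltage and the effective resistance}\label{sec:conv}

\paragraph{Intuition}
The limit voltage $v$ nearly satisfies Kirchhoff's law on the sample. At a point $z$ outside the regions, the defect $\Delta_nv(z)$ is an average of centered terms, so its size is at most about $\sqrt{\Gamma v(z)/n}$. A perturbation argument would multiply this defect by the norm of an inverse Laplacian, which can be infinite. However, outside the regions \eqref{eq:green} gives
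\[
\Delta\big(v(1-v)\big)=-\Gamma v .
\]
The expected sum of $\Gamma v$ along the stopped walk is therefore at most $1/4$, however long the walk lasts. So the sampling noise must be small wherever the walk is trapped for a long time. Our proofs transfer this balance to the sample graph.

\subsection{Convergence analysis}

The following theorem answers Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Let $\mu$ be any probability measure, $k$ any kernel, and $M_s,M_g$ any disjoint measurable sets. Let $n\ge2$ and $t\ge1$, and put $\eta(z)=\wE_z\min\{1,\,24t\tau/n\}$.
\begin{enumerate}
\item Fix $x\in M$. With probability at least $1-6(n+1)e^{-t}$, every $z\in\{x,x_1,\dots,x_n\}$ satisfies
\begin{equation}\label{eq:volt}
|v_n(z)-v(z)|\le4\sqrt{v(z)(1-v(z))\,\eta(z)}+7\eta(z)\le45\sqrt{\frac{H(z)\,t}{n}} .
\end{equation}
\item With probability at least $1-6e^{-t}$,
\begin{equation}\label{eq:res}
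\Big|\frac1{R_n}-\frac1R\Big|\le\sqrt{\frac{3t}{nR}}+\frac{50t}{n}
\qquad\text{and}\qquad
\Big|\frac1{\sqrt{R_n}}-\frac1{\sqrt R}\Big|\le8\sqrt{\frac tn}.
\end{equation}
\item As $n\to\infty$, $R_n\to R$ almost surely. For every $x\in M$, $v_n(x)\to v(x)$ almost surely.
\end{enumerate}
\end{theorem}

The second bound in \eqref{eq:res} is a confidence interval that requires no knowledge of the model. In the setting of Remark~\ref{rem:old}, the voltage error is at most $45\sqrt{Kmt/(\alpha n)}$ at all sample points simultaneously.

Since the constants are absolute, the space, the kernel and the regions may change with $n$. Along any sequence of models with $R=o(n)$, the ratio $R_n/R$ tends to $1$ in probability. This covers shrinking regions and shrinking bandwidths.

Part 2 rests on the following estimate. It shows that $J_n$ is within $O(1/n)$ of $\En_n(v)$, which is a plain average over pairs of sample points.

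\begin{theorem}[Energy of the error]\label{thm:energy}
Let $\rho_n=\En_n(v)-J_n=\En_n(v_n-v)$. For every $\mu,k,M_s,M_g$ and every $n$,
\[
\bE\exp(n\rho_n/48)\le4 .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\subsection{Fluctuations}

Let $d_W$ be the Wasserstein-$1$ distance between distributions on the line. We read $\mathcal N(0,0)$ as the point mass at $0$.

\begin{theorem}[Central limit theorems]\label{thm:clt}
For every $\mu,k,M_s,M_g$, the following hold.
\begin{enumerate}
\item Let $H(x)<\infty$, which is the case for $\mu$-almost every $x$, and put
\[
\chi_x(y)=\wE_x\sum_{s<\tau}k(Z_s,y)\,(v(y)-v(Z_s)).
\]
Then $\sqrt n\,(v_n(x)-v(x))$ converges in distribution to $\mathcal N(0,\sigma_x^2)$, where
\begin{equation}\label{eq:var}
\sigma_x^2=\int\chi_x^2\,d\mu\le H(x)\,v(x)(1-v(x)).
\end{equation}
\item Let $\sigma^2=\Var(\Gamma v(x_1))$. For all $n\ge2$,
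\[
0\le J-\bE J_n\le\frac{70}n
\qquad\text{and}\qquad
d_W\big(\sqrt n\,(J_n-J),\ \mathcal N(0,\sigma^2)\big)\le\frac{70}{\sqrt n}.
\]
If $R<\infty$, then $\sqrt n\,(R_n-R)$ converges in distribution to $\mathcal N(0,R^4\sigma^2)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:clt}.

\section{Optimality of the rates}\label{sec:opt}

The worst case already occurs on three points. Let $M=\{s,g,o\}$, $M_s=\{s\}$, $M_g=\{g\}$ and $k\equiv1$. Give $s$ and $g$ positive masses $a$ and $b$ with $a+b<1$. This model satisfies \eqref{eq:old}, and
\begin{equation}\label{eq:three}
v(o)=\frac a{a+b},\qquad J=b\,v(o),\qquad H(o)=\frac1{a+b}.
\end{equation}
Here $\chi_o=H(o)(v-v(o))$, so \eqref{eq:var} holds with equality. Moreover,
\[
\rho_n=\mu_n(o)(1-\mu_n(o))(v_n(o)-v(o))^2,
\]
so $n\rho_n$ converges in distribution to a positive multiple of a $\chi^2$ variable. The order $1/n$ in Theorem~\ref{thm:energy} is therefore sharp. The same model limits all other estimators.

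\begin{proposition}[Lower bounds]\label{prop:lower}
Let $0<p\le1/4$ and $0<t\le2np$. There are two measures on the three-point space, both with $1/p\le R\le2/p$ and $1/(3p)\le H(o)\le1/(2p)$, with the following property. For any estimators $\hat J$ and $\hat v$ based on $n$ samples, each of the events
\[
|\hat J-J|\ge\frac1{14}\sqrt{\frac t{nR}},
\qquad\qquad
|\hat v-v(o)|\ge\frac1{14}\sqrt{\frac{H(o)\,t}n}
\]
has probability at least $e^{-t}/4$ under one of the two measures.
\end{proposition}

\begin{proof}
Put $\beta=\sqrt{t/(2np)}\le1$. Take $(a,b)=(p,p)$ for the first measure and $(a,b)=((1+\beta)p,p)$ for the second. By \eqref{eq:three}, both have $p/2\le J\le2p/3$ and $H(o)$ in the stated range. Their values of $v(o)$ differ by $\beta/(4+2\beta)\ge\beta/6$, and their values of $J$ differ by at least $p\beta/6$.

The Kullback--Leibler divergence of the second measure from the first is at most the $\chi^2$-divergence, which is $p\beta^2+p^2\beta^2/(1-2p)\le t/n$. By (T5) in Appendix~\ref{app:tools}, any estimator misses by at least half the gap with probability at least $e^{-t}/4$ under one of the measures. Finally, under both measures, $\beta/12\ge\frac1{12}\sqrt{H(o)t/n}$ and $p\beta/12\ge\frac{\sqrt3}{24}\sqrt{Jt/n}\ge\frac1{14}\sqrt{Jt/n}$.
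\end{proof}

Thus \eqref{eq:res} has the optimal dependence on $n$, $R$ and the failure probability. The choice $p=t/(2n)$ gives an error of order $t/n$, and it shows that $R=o(n)$ is needed for relative consistency over all models. The last bound in \eqref{eq:volt} is optimal up to a constant for failure probabilities below $1/n$. At a constant failure probability it exceeds the lower bound by a factor $\sqrt{\log n}$. Theorem~\ref{thm:clt} removes this factor asymptotically for each fixed model, but we do not know whether it can be removed uniformly.

\begin{remark}
Optimality here refers to the class of all models. For a kernel of range $\varepsilon$ on a regular $d$-dimensional domain, the natural scale of $R$ and $H$ is $\varepsilon^{-d-2}$. At that scale \eqref{eq:volt} is small when $n\varepsilon^{d+2}\gg\log n$, which is the regime of the uniform estimates in \cite{CST}. Euclidean structure can be used to treat sparser graphs, as in the spectral results of \cite{AV}. We make no claim about that regime.
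\end{remark}

\section{Computational considerations}\label{sec:comp}

\subsection{Subsampling}

To limit the size of the graph, \cite{BCFO} replaces the data by a weighted cover. The size of the cover grows exponentially with the doubling dimension, and its error is shown to vanish without a rate. Uniform subsampling is an alternative with an explicit guarantee.

\begin{corollary}
Let a finite point cloud have region-based ER $R<\infty$, and let $\epsilon,\delta\in(0,1)$. Draw $n\ge70R\,\epsilon^{-2}\log(6/\delta)$ of its points uniformly with replacement. Then $|R/R_n-1|\le\epsilon$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:res} to the uniform measure on the cloud with $t=\log(6/\delta)$, and multiply by $R$. The right side is at most $\epsilon\sqrt{3/70}+\frac57\epsilon^2\le\epsilon$.
\end{proof}

The size and dimension of the cloud enter only through $R$.

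\subsection{Regions chosen from the data}

In practice the regions are often balls around data points, with radii that are also computed from the data; see \cite[Section 7]{BCFO}. A theorem for fixed regions does not cover this use. The following corollary does.

\begin{corollary}\label{cor:balls}
Let $M$ be separable, $n\ge4$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all pairs $B,B'$ of disjoint closed balls centered at sample points, of arbitrary radii, satisfy
\[
\big|R_n(B,B')^{-1/2}-R(B,B')^{-1/2}\big|\le42\sqrt{\frac{\log(n/\delta)}n}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:balls}.

\appendix

\section{Standard tools}\label{app:tools}

\begin{itemize}
\item[(T1)] \emph{Bernstein's inequality} \cite[Theorem 2.10]{BLM}. If the $\xi_j$ are independent, $|\xi_j|\le b$ and $\sum_j\bE\xi_j^2\le V$, then
\[
\bP\Big(\Big|\sum_j(\xi_j-\bE\xi_j)\Big|>\sqrt{2Vt}+bt/3\Big)\le2e^{-t}.
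\]
Let $U$ be a U-statistic of order two with kernel $q$, where $|q|\le b$. By Hoeffding's averaging argument \cite[Section 5]{H63}, the same bound holds for $\lfloor n/2\rfloor(U-\bE U)$ with $V=\lfloor n/2\rfloor\,\bE q^2$.

\item[(T2)] \emph{Lower tails.} If the $W_j\ge0$ are independent and $\sum_j\bE W_j^2\le V$, then $\sum_j(W_j-\bE W_j)\ge-\sqrt{2Vt}$ with probability at least $1-e^{-t}$. This is Chernoff's bound combined with $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

\item[(T3)] \emph{Projection of U-statistics} \cite{H48}. Let $T\le n$, let $G:M^T\to\mathbb R$ be bounded and measurable, and let $U$ be the average of $G(x_{i_1},\dots,x_{i_T})$ over all tuples of distinct indices. Writing $G$ also for $G(x_1,\dots,x_T)$, put $g(y)=\sum_{s=1}^T(\bE[G\mid x_s=y]-\bE G)$. Then
\[
\Big\|U-\bE G-\frac1n\sum_{i=1}^ng(x_i)\Big\|_{L^2}\le\frac Tn\sqrt{\Var G}.
\]
Indeed, symmetrizing $G$ does not increase its variance. Passing from the symmetrized kernel to $U$ multiplies the order-$j$ part of the variance in Hoeffding's decomposition by $\binom Tj/\binom nj\le(T/n)^j$, and only orders $j\ge2$ remain on the left.

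\item[(T4)] \emph{Normal approximation} \cite{G}. For independent, identically distributed, centered $\xi_i$ with variance $\sigma^2>0$,
\[
d_W\Big(n^{-1/2}\sum_{i\le n}\xi_i,\ \mathcal N(0,\sigma^2)\Big)\le\frac{\bE|\xi_1|^3}{\sigma^2\sqrt n}.
\]

\item[(T5)] \emph{The Bretagnolle--Huber inequality} \cite[Chapter 2]{Ts}. For probability measures $P_0,P_1$ and any event $A$, we have $P_0(A)+P_1(A^c)\ge\frac12\exp(-\mathrm{KL}(P_1\|P_0))$.

\item[(T6)] \emph{Dynkin's formula.} For the $\nu$-walk from $z$, a bounded measurable $f$ and a stopping time $\kappa$ with finite mean, the expectation of $f(Z_\kappa)-\sum_{s<\kappa}\Delta_\nu f(Z_s)$ is $f(z)$.
\end{itemize}

\section{Proof of Proposition \ref{prop:hit}}\label{app:hit}

The first step is a version of Kac's return time argument. Let $P$ be the transition operator of the $\mu$-walk. It preserves $\mu$ because $k$ is symmetric. The functions $H_T(x)=\wE_x\min\{\tau,T\}$ increase to $H$ and satisfy $H_{T+1}=\ind_D\,(1+PH_T)$. Hence
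\[
\int_{M\setminus D}PH_T\,d\mu=\int H_T\,d\mu-\int H_{T+1}\,d\mu+\mu(D)\le1 .
\]
By monotone convergence, $PH<\infty$ almost everywhere outside $D$.

Let $I=\{H=\infty\}\subseteq D$. On $D\setminus I$ we have $PH=H-1<\infty$. Wherever $PH(x)<\infty$, we must have $\int_Ik(x,y)\,d\mu(y)=0$. Therefore $k$ vanishes almost everywhere on $(M\setminus I)\times I$, and by symmetry on $I\times(M\setminus I)$. So the walk with initial law $\mu$ almost surely never steps from $I$ to its complement. For almost every $x\in I$, the walk from $x$ then stays in $I$ forever, which means that $x\in N$. Since $I\cap N=\emptyset$, we conclude that $\mu(I)=0$.

If $x\notin D$, then $\tau=0$. If $x\in D$, then $\int k(x,y)\,d\mu(y)>0$, since otherwise $x\in N$. The walk from $x$ therefore eventually accepts a proposal. The first accepted proposal has a density with respect to $\mu$, so it lies outside $I$ almost surely. From there the remaining time has finite mean, and thus $\tau<\infty$ almost surely. \qed

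\section{Proofs from the convergence analysis}\label{app:main}

Throughout this appendix and the next, $u=v_n-v$ and $w=v(1-v)$. By \eqref{eq:green},
\begin{equation}\label{eq:w}
\Delta_nw=(1-2v)\Delta_nv-\Gamma_nv\le|\Delta_nv|-\Gamma_nv .
\end{equation}

\subsection{Bounding the Laplacian at one point}

We measure the error of the sample Laplacian against the \emph{sample} quantity $\Gamma_nf$. This is what makes a lower bound on the degree unnecessary. For a fixed measurable $f:M\to[0,1]$, define
\[
\zeta_f(z)=n\sup_{0\le\theta\le1/2}\Big\{\theta\,|\Delta_nf(z)-\Delta f(z)|-\theta^2\,\Gamma_nf(z)\Big\}\ \ge0 .
\]

\begin{lemma}\label{lem:zeta}
Let $z$ be a fixed point of $M$, or let $z=x_i$ for a fixed $i\le n$. Then $\bP(\zeta_f(z)>2t)\le3e^{-t}$ for all $t\ge0$, and $\bE\exp(\zeta_f(z)/4)\le4$.
\end{lemma}

\begin{proof}
The tail bound is trivial for $t<1$, so let $t\ge1$. Put $\xi_j=k(z,x_j)(f(x_j)-f(z))$. If $z=x_i$, condition on $x_i$ and leave out the index $j=i$, whose term is zero. The remaining $\xi_j$ are independent, lie in $[-1,1]$ and have mean $\Delta f(z)$. Let
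\[
S=\sum_j(\xi_j-\bE\xi_j),\qquad Q=\sum_j\xi_j^2,\qquad V=\bE Q .
\]
Then $n|\Delta_nf(z)-\Delta f(z)|\le|S|+1$. Also $n\Gamma_nf(z)\ge Q$, because $k\ge k^2$.

Apply (T1) to the $\xi_j$ and (T2) to the $\xi_j^2$, noting that $\sum_j\bE\xi_j^4\le V$. With probability at least $1-3e^{-t}$,
\[
|S|\le\sqrt{2Vt}+t/3\qquad\text{and}\qquad Q\ge V-\sqrt{2Vt}\ge V/2-t .
\]
On this event, every $\theta\in[0,1/2]$ satisfies
\[
\theta(|S|+1)-\theta^2Q\le\Big(\theta\sqrt{2Vt}-\frac{\theta^2V}2\Big)+\frac t6+\frac12+\frac t4\le2t,
\]
since the term in parentheses is at most $t$. This proves the tail bound. It gives
\[
\bE\exp(\zeta_f(z)/4)\le\int_0^\infty\min\{1,3y^{-2}\}\,dy=2\sqrt3<4. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:energy}}

The two expressions for $\rho_n$ agree by \eqref{eq:pyth}. The function $u$ vanishes on $M_s\cup M_g$ and $\Delta_nv_n$ vanishes elsewhere, so $\En_n(v_n,u)=0$. Hence
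\begin{equation}\label{eq:rho}
\rho_n=\En_n(u)=-\En_n(v,u)=\int u\,\Delta_nv\,d\mu_n .
\end{equation}

Next we prove a Hardy inequality on the sample. Let $\phi=3/4+w$, so that $3/4\le\phi\le1$. For any two points $x,y$, Picone's identity reads
\[
(u(x)-u(y))^2-(\phi(x)-\phi(y))\Big(\frac{u(x)^2}{\phi(x)}-\frac{u(y)^2}{\phi(y)}\Big)
=\phi(x)\phi(y)\Big(\frac{u(x)}{\phi(x)}-\frac{u(y)}{\phi(y)}\Big)^2\ge0 .
\]
Integrate against $\frac12k\,d\mu_n\,d\mu_n$, and use \eqref{eq:green}, \eqref{eq:w} and $u^2\le|u|$. This gives
\begin{equation}\label{eq:hardy}
\En_n(u)\ge\En_n\Big(\phi,\frac{u^2}\phi\Big)=-\int\frac{u^2}\phi\,\Delta_nw\,d\mu_n
\ge\int\Big(u^2\,\Gamma_nv-\frac43|u|\,|\Delta_nv|\Big)d\mu_n .
\end{equation}
Combining \eqref{eq:rho} and \eqref{eq:hardy},
\[
\rho_n=2\int u\,\Delta_nv\,d\mu_n-\En_n(u)\le\int\Big(\frac{10}3|u|\,|\Delta_nv|-u^2\,\Gamma_nv\Big)d\mu_n .
\]
At $x_i$ put $\theta=\frac3{10}|u(x_i)|\le\frac12$. The integrand there equals
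\[
\frac{100}9\big(\theta\,|\Delta_nv(x_i)|-\theta^2\,\Gamma_nv(x_i)\big).
\]
If $x_i\in M_s\cup M_g$, this is zero. Otherwise $\Delta v(x_i)=0$. In both cases it is at most $12\zeta_v(x_i)/n$. The dependence of $\theta$ on the sample is harmless, because $\zeta_v$ is a supremum over $\theta$. Thus
\[
\frac{n\rho_n}{48}\le\frac1n\sum_{i=1}^n\frac{\zeta_v(x_i)}4 .
\]
Convexity of the exponential and Lemma~\ref{lem:zeta} now give
\[
\bE\exp(n\rho_n/48)\le\frac1n\sum_{i=1}^n\bE\exp(\zeta_v(x_i)/4)\le4 ,
\]
which proves the theorem. \qed

\subsection{The resistance: Theorem \ref{thm:main}, part 2}

Let $q(x,y)=\frac12k(x,y)(v(x)-v(y))^2$, and let $U$ be the average of $q(x_i,x_j)$ over $i\ne j$. Then $0\le q\le1/2$, $\bE U=J$ and $\bE q(x_1,x_2)^2\le J/2$. Since $\En_n(v)=(1-1/n)U$,
\begin{equation}\label{eq:decomp}
J_n=U-U/n-\rho_n .
\end{equation}
By (T1) and $\lfloor n/2\rfloor\ge n/3$, we have $|U-J|\le\sqrt{3Jt/n}+t/(2n)$ with probability at least $1-2e^{-t}$. By Theorem~\ref{thm:energy} and Markov's inequality, $\rho_n\le48t/n$ with probability at least $1-4e^{-t}$. Together with $U/n\le t/(2n)$, this proves the first bound in \eqref{eq:res}.

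The second bound follows from the first. Put $\gamma=|\sqrt{J_n}-\sqrt J|$ and $L=\sqrt{J_n}+\sqrt J\ge\max\{\gamma,\sqrt J\}$. If $\gamma>8\sqrt{t/n}$, then
\[
\gamma=\frac{|J_n-J|}L\le\sqrt{\frac{3t}n}+\frac{50t}{n\gamma}\le\Big(\sqrt3+\frac{50}8\Big)\sqrt{\frac tn}<8\sqrt{\frac tn},
\]
which is a contradiction. \qed

\subsection{The voltage: Theorem \ref{thm:main}, part 1}

Let $A=\{x,x_1,\dots,x_n\}$. The $\mu_n$-walk started in $A$ stays in $A$. Put $\epsilon=2t/n$ and $\lambda=12\epsilon$, and define the deterministic function
\[
\psi(z)=\wE_z\big[1-(1+\lambda)^{-\tau}\big]\in[0,1].
\]
Since $(1+\lambda)^{-\tau}\ge1-\lambda\tau$, we have $\psi\le\eta$. Conditioning on the first step gives
\begin{equation}\label{eq:psi}
\Delta\psi=-\lambda(1-\psi)\qquad\text{on }D.
\end{equation}
By Lemma~\ref{lem:zeta} and a union bound, with probability at least $1-6(n+1)e^{-t}$,
\begin{equation}\label{eq:good}
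|\Delta_nf-\Delta f|\le\theta\,\Gamma_nf+\epsilon/\theta\quad\text{on }A,\qquad\text{for }f\in\{v,\psi\}\text{ and all }0<\theta\le\tfrac12 .
\end{equation}
We work on this event.

\paragraph{Step 1: the error vanishes on $A\setminus D$.}
This is clear on $M_s\cup M_g$. If $z\in N$, then $k(z,y)=0$ for $\mu$-almost every $y\notin N$, since otherwise the $\mu$-walk could reach a region from $z$. So almost surely $k(z,x_j)=0$ whenever $z\in A\cap N$ and $x_j\notin N$. The $\mu_n$-walk then cannot leave $A\cap N$, and $v_n=0=v$ on this set.

\paragraph{Step 2: a barrier for the sample walk.}
Let $D'=\{z\in A\cap D:\psi(z)<1/2\}$ and $F=\psi-\psi^2/2$, so that $0\le F\le\psi$. Use \eqref{eq:green}, \eqref{eq:psi}, and \eqref{eq:good} with $\theta=1/2$. On $D'$ they give
\[
\Delta_nF=(1-\psi)\Delta_n\psi-\tfrac12\Gamma_n\psi\le-\lambda(1-\psi)^2+2\epsilon\le-\epsilon .
\]
Fix $z\in A$, and let $\kappa\ge0$ be the first time at which the $\mu_n$-walk from $z$ is outside $D'$. Apply (T6) at time $\min\{\kappa,T\}$ and let $T\to\infty$. This gives $\epsilon\,\wE^n_z\kappa\le\psi(z)$ and $\wE^n_zF(Z_\kappa)\le\psi(z)$. If $Z_\kappa\in D$, then $\psi(Z_\kappa)\ge1/2$ and so $F(Z_\kappa)\ge3/8$. Therefore
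\begin{equation}\label{eq:exit}
\epsilon\,\wE^n_z\kappa\le\psi(z),\qquad \wP^n_z(Z_\kappa\in D)\le\tfrac83\psi(z).
\end{equation}

\paragraph{Step 3: the accumulated defect.}
Put
\[
a=\wE^n_z\sum_{s<\kappa}|\Delta_nv(Z_s)|,\qquad b=\wE^n_z\sum_{s<\kappa}\Gamma_nv(Z_s).
\]
Both are finite by \eqref{eq:exit}. Applying (T6) to $w\ge0$ and using \eqref{eq:w} gives $b\le w(z)+a$. Since $\Delta v=0$ on $D'$, \eqref{eq:good} and \eqref{eq:exit} give, for $0<\theta\le1/2$,
\[
a\le\theta b+\frac{\psi(z)}\theta\le\theta w(z)+\frac a2+\frac{\psi(z)}\theta .
\]
Hence
\[
a\le2\inf_{0<\theta\le1/2}\Big(\theta w(z)+\frac{\psi(z)}\theta\Big)\le4\sqrt{w(z)\psi(z)}+4\psi(z).
\]
For the last step take $\theta=\min\{1/2,\sqrt{\psi(z)/w(z)}\}$, or let $\theta\to0$ if $\psi(z)=0$.

\paragraph{Step 4: the error at $z$.}
On $D'$ we have $\Delta_nu=-\Delta_nv$. By (T6),
\[
u(z)=\wE^n_zu(Z_\kappa)+\wE^n_z\sum_{s<\kappa}\Delta_nv(Z_s).
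\]
By Step 1, $|u|\le1$ and \eqref{eq:exit}, the first term is at most $\frac83\psi(z)$ in absolute value. The second is at most $a$ in absolute value. Since $\psi\le\eta\le1$ and $w\le1/4$,
\begin{equation}\label{eq:nine}
|u(z)|\le4\sqrt{w(z)\eta(z)}+7\eta(z)\le9\sqrt{\eta(z)} .
\end{equation}
Finally, $\eta(z)\le24tH(z)/n$ and $9\sqrt{24}<45$, which proves \eqref{eq:volt}. \qed

\subsection{Finishing the proof of Theorem \ref{thm:main}}

Take $t=3\log n$ in parts 1 and 2. The failure probabilities are summable, so by the Borel--Cantelli lemma both bounds almost surely hold for all large $n$. Part 2 gives $J_n\to J$, that is, $R_n\to R$ in $(0,\infty]$. By Proposition~\ref{prop:hit} and dominated convergence,
\[
\eta(x)=\wE_x\min\{1,\,72\tau\log n/n\}\to0\qquad\text{for every }x\in M.
\]
So \eqref{eq:nine} gives $v_n(x)\to v(x)$. \qed

\section{Proof of the central limit theorems}\label{app:clt}

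\subsection{The voltage}

Fix $x$ with $H(x)<\infty$. Let $T=\lfloor n^{1/5}\rfloor$ and $\bar Z=Z_{\min\{T,\tau\}}$. For both walks, $\tau$ denotes the exit time from the deterministic set $D$.

For a measurable $f:M\to[0,1]$, let $G_f(y_1,\dots,y_T)\in[0,1]$ be the expectation of $f(\bar Z)$ when the walk starts at $x$ and its proposals are $y_1,\dots,y_T$. Then $\wE^n_xf(\bar Z)$ is the average of $G_f(x_{i_1},\dots,x_{i_T})$ over all $n^T$ index tuples. Let $U_f$ be the average over tuples of distinct indices. At most a fraction $T^2/n$ of the tuples contain a repetition, so
\begin{equation}\label{eq:UV}
|\wE^n_xf(\bar Z)-U_f|\le T^2/n=o(n^{-1/2}),\qquad \bE U_f=\wE_xf(\bar Z).
\end{equation}
Since $\Delta_nv_n=0$ on $D$,
\begin{equation}\label{eq:split}
v_n(x)=\wE^n_xv_n(\bar Z)=\wE^n_xv(\bar Z)+\wE^n_xu(\bar Z).
\end{equation}

\paragraph{The last term is negligible.}
Use \eqref{eq:nine} with $t=3\log n$, and then \eqref{eq:UV} with $f=\sqrt\eta$. This gives
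\[
\bE\,|\wE^n_xu(\bar Z)|\le9\,\wE_x\sqrt{\eta(\bar Z)}+9T^2/n+6(n+1)n^{-3}.
\]
The function $\eta$ vanishes outside $D$ and is at most $72H\log n/n$. Also $\wP_x(\tau>T)\le H(x)/T$, and $\wE_xH(\bar Z)=\wE_x(\tau-T)_+\le H(x)$. By Cauchy--Schwarz,
\[
\wE_x\sqrt{\eta(\bar Z)}\le\sqrt{\wP_x(\tau>T)\,\wE_x\eta(\bar Z)}\le H(x)\sqrt{\frac{72\log n}{nT}}=o(n^{-1/2}).
\]
Together with \eqref{eq:UV} and \eqref{eq:split}, this shows that $\bE|v_n(x)-U_v|=o(n^{-1/2})$.

\paragraph{Projecting $U_v$.}
Along the stopped $\mu$-walk, $v$ is a martingale from every starting point. So $\bE U_v=v(x)$. If the proposal $Y_{s+1}$ is fixed to be $y$, all increments of $v$ other than the one at step $s+1$ still have mean zero. Hence, for $0\le s<T$,
\[
\wE_x[v(\bar Z)\mid Y_{s+1}=y]-v(x)=\wE_x\big[\ind_{\{s<\tau\}}\,k(Z_s,y)(v(y)-v(Z_s))\big].
\]
Let $g_T(y)$ be the sum of these terms over $s<T$. By (T3), $U_v-v(x)$ is within $T/n$ in $L^2$ of $\frac1n\sum_ig_T(x_i)$.

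We have $\int g_T\,d\mu=0$ and $\sup_y|g_T(y)-\chi_x(y)|\le\wE_x(\tau-T)_+\to0$. So $\chi_x$ is bounded and centered, and $n^{-1/2}\sum_i(g_T-\chi_x)(x_i)\to0$ in $L^2$. Altogether,
\[
\bE\,\Big|\sqrt n\,(v_n(x)-v(x))-\frac1{\sqrt n}\sum_{i=1}^n\chi_x(x_i)\Big|\to0 ,
\]
and the classical central limit theorem gives the limit law.

\paragraph{The variance.}
By Cauchy--Schwarz and $k^2\le k$,
\[
\chi_x(y)^2\le H(x)\,\wE_x\sum_{s<\tau}k(Z_s,y)(v(y)-v(Z_s))^2 .
\]
Integrating in $y$ gives $\sigma_x^2\le H(x)\,\wE_x\sum_{s<\tau}\Gamma v(Z_s)$. On $D$ we have $\Delta w=-\Gamma v$, so (T6) bounds the last expectation by $w(x)$. This proves \eqref{eq:var}. \qed

\subsection{The resistance}

By Theorem~\ref{thm:energy} and Jensen's inequality, $\bE\rho_n\le48\log4/n\le67/n$. Taking expectations in \eqref{eq:decomp} gives $J-\bE J_n=J/n+\bE\rho_n\in[0,68/n]$.

Apply (T3) to $G=q$ with $T=2$. Here $g=\Gamma v-2J$ and $\sqrt{\Var q}\le1/4$. With \eqref{eq:decomp}, this gives
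\[
\bE\,\Big|J_n-J-\frac1n\sum_{i=1}^n\big(\Gamma v(x_i)-2J\big)\Big|\le\frac1{2n}+\frac1{2n}+\frac{67}n=\frac{68}n .
\]
The summands are centered, have variance $\sigma^2$ and are bounded by $1$ in absolute value. By (T4), their sum divided by $\sqrt n$ is within $1/\sqrt n$ of $\mathcal N(0,\sigma^2)$ in $d_W$. This also holds trivially if $\sigma=0$. The triangle inequality gives the stated bound, and the delta method gives the limit law for $R_n=1/J_n$. \qed

\section{Proof of Corollary \ref{cor:balls}}\label{app:balls}

Write $J_\nu(B,B')$ for the current with source $B$ and sink $B'$. By Proposition~\ref{prop:dirichlet}, it is the minimal energy of a $[0,1]$-valued function with the prescribed boundary values. Modifying such a function within $[0,1]$ on a set of $\nu$-measure $p$ changes its energy by at most $p$. So, for $B_0\subseteq B$ and $B_0'\subseteq B'$,
\begin{equation}\label{eq:lip}
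0\le J_\nu(B,B')-J_\nu(B_0,B_0')\le\nu(B\setminus B_0)+\nu(B'\setminus B_0').
\end{equation}

Fix $i\ne j$ and condition on $x_i,x_j$. Let $\mu'$ be the empirical measure of the other $n-2$ points. The measures $\mu_n\otimes\mu_n$ and $\mu'\otimes\mu'$ are within $4/n$ in total variation, and the integrand of the energy lies in $[0,1/2]$. Hence $|J_{\mu_n}-J_{\mu'}|\le2/n$ for all pairs of regions.

For $z\in\{x_i,x_j\}$ and $0\le l<n$, let $r_l$ be the least $r\ge0$ for which the closed ball $B(z,r)$ has $\mu$-measure at least $l/n$. Put $r_n=\infty$. We call the balls $B(z,r_l)$ with $l<n$ \emph{grid balls}. Each shell $\{y:r_l<d(z,y)<r_{l+1}\}$ has $\mu$-measure at most $1/n$. The number $X$ of the other points in a shell therefore satisfies $\bE e^X\le e^{e-1}<6$, and so $\bP(X>t)\le6e^{-t}$.

Take $t=\log(9n^4/\delta)\le6\log(n/\delta)$. By Theorem~\ref{thm:main} and a union bound, outside an event of probability at most $6(2n+n^2)e^{-t}\le\delta/n^2$, both of the following hold:
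\begin{itemize}
\item each of the $2n$ shells has $\mu'$-measure at most $t/(n-2)$;
\item each pair of disjoint grid balls around $x_i$ and $x_j$ satisfies $|\sqrt{J_{\mu'}}-\sqrt{J_\mu}|\le8\sqrt{t/(n-2)}$.
\end{itemize}

Now let $B,B'$ be disjoint closed balls around $x_i,x_j$. They contain grid balls $B_0,B_0'$ such that $B\setminus B_0$ and $B'\setminus B_0'$ each lie in a single shell. Compare consecutive terms of
\[
J_{\mu_n}(B,B'),\quad J_{\mu'}(B,B'),\quad J_{\mu'}(B_0,B_0'),\quad J_\mu(B_0,B_0'),\quad J_\mu(B,B'),
\]
using the bounds above, \eqref{eq:lip} and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. This gives
\[
\Big|\sqrt{J_{\mu_n}(B,B')}-\sqrt{J_\mu(B,B')}\Big|\le2\sqrt{\frac2n}+(8+\sqrt2)\sqrt{\frac t{n-2}}\le17\sqrt{\frac tn}\le42\sqrt{\frac{\log(n/\delta)}n}.
\]
A union bound over the pairs $(i,j)$ completes the proof. \qed

\end{document}
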